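# Task Allocation with Tied and Partially Unknown Rewards: The Exact Probability of Settling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $n$ agents that must divide $m$ tasks among themselves while observing only converging estimates of their rewards. We ask how likely they can be to settle on one optimal allocation when up to $r$ agents may tie for a task. The best worst-case probability is exactly $1/(1+m(H_r-1))$, where $H_r$ is the $r$th harmonic number. More generally, guarantees $a$ without ties and $b\le a$ with ties are compatible if and only if $a+m(H_r-1)b\le1$. The bound holds for centralized algorithms, even when they observe i.i.d. integrable rewards, and a distributed max-consensus algorithm attains it. We then show that prior knowledge of the convergence rate either removes the obstruction completely or leaves it unchanged. Under capacity constraints, the reciprocal of the best probability is $m\ln n+O(m)$.

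## 1. Introduction

A team that is still learning what its members do well will reassign tasks for some time. Since handovers are costly, one wants them to stop, and to stop at an optimal allocation. If each task has a unique best agent, it suffices to follow the estimates. If two agents are equally good, as identical robots are, their estimates may cross forever. The team must then ignore differences that vanish, yet react to arbitrarily small differences that persist. We determine exactly how far randomization can reconcile these demands.

*a) Literature review:* Our model is that of Mandal, Khajenejad and Martínez [1]. They relax task allocation to a weight game and characterize its Nash equilibria (NE), allowing ties. They also propose a distributed dynamics, d-PBRAG, for rewards known only as limits. Their Theorem 6.4 asserts that it converges to an NE provided that no task is tied among *all* agents. We show that this assertion fails under ties. Their results for known rewards are unaffected.

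Ties can be handled by a tolerance when estimation errors are under control, as in decentralized bandit learning [2]. Shrinking tolerances underlie the tests with finitely many errors of Cover [3] and Dembo and Peres [4]. The latter work gives topological criteria for almost sure success and shows that moment assumptions matter. Without error control, the deterministic obstruction is familiar from the problem of finding a symbol that recurs infinitely often [5]. These results concern whether success can be made certain. We know of no earlier determination of the best probability in our problem, even for one task.

Several of our tools are borrowed. The upper bound uses a Baire category form of the locking argument of inductive inference [6]; probabilistic inference is studied in [7]. Hiding a change of mean in rare large values goes back to [8]; see also [9]. The algorithm keeps a latest appearance record [10]. Harmonic sums arise by the same mechanism as in randomized metrical task systems [11].

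*b) Contributions:* We find the exact trade-off between settling with and without ties (Corollary 5.2), and attain it with $O(m)$ numbers per message and no agent identities. Although both the objective and the game separate over tasks, the optimal algorithm couples the tasks. Its guarantee decays as $1/m$, whereas treating tasks independently gives exponential decay. We also prove a dichotomy for arbitrary families of convergence rates (Theorem 6.1), and bounds under capacity constraints that are asymptotically sharp as $n\to\infty$ (Theorem 6.3).

## 2. Preliminaries

### A. Notations

Let $H_r:=1+\frac12+\dots+\frac1r$. For an $n\times m$ matrix $v$, the entry in position $(i,q)$ is $v_i^q$, and $\|v\|:=\max_{i,q}|v_i^q|$. The all-ones matrix is $\mathbf 1$. Inequalities between vectors or matrices are entrywise.

### B. Graph theory

Agents communicate synchronously over a strongly connected digraph and know an upper bound $d$ on its diameter. In a run of *max-consensus*, each agent repeatedly replaces its value by the largest among its own and those of its in-neighbors. After $d$ steps, all agents hold the global maximum.

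### C. Baire category

An open subset of a complete metric space is a *Baire space*: countable intersections of dense open sets are dense. On such a space, an upper semicontinuous real function $g$ is continuous at every point of a dense $G_\delta$ set. Indeed, its discontinuities lie in the boundaries of the closed sets $\{g\ge y\}$, $y\in\mathbb Q$.

## 3. Problem Formulation

The agents are $\mathcal A=\{1,\dots,n\}$ and the tasks are $\mathcal Q=\{1,\dots,m\}$. Agent $i$ has reward $f_i^q\ge0$ for task $q$. A *partition* is a matrix $x\in\{0,1\}^{n\times m}$ with exactly one $1$ in each column. The set $\mathcal X$ of admissible partitions consists of all partitions, except in Section 6.B. Put

$$J_f(x):=\sum_{i,q}f_i^qx_i^q,\qquad \mathcal O(f):=\operatorname*{argmax}_{x\in\mathcal X}J_f(x).$$

Agent $i$ is *dominating* for $q$ if $f_i^q=\max_jf_j^q$. Without constraints, the optimal partitions are those that give every task to a dominating agent.

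**Assumption 3.1** (Converging estimates). At time $t$, agent $i$ observes $z_i^q(t)$ for each $q$, and $z(t)\to f$.

**Assumption 3.2** (Bounded ties). Each task has at most $r$ dominating agents, where $r\in\{2,\dots,n\}$ is known.

The setting of [1] is $r=n-1$, while $r=n$ imposes no restriction. An *instance* is a pair $(f,z)$ satisfying both assumptions, fixed before the algorithm draws its random numbers. It is *tie-free* if every task has exactly one dominating agent.

**Definition 3.3** (Settling). An *algorithm* outputs $x(t)\in\mathcal X$ as a measurable function of a random seed and all observations up to time $t$. It *settles* if there is $x\in\mathcal O(f)$ such that $x(t)=x$ for all large $t$.

In the weight game of [1], agent $i$ chooses weights $w_i^q\in[0,1]$ and receives $\sum_qw_i^q(f_i^q-\max_{j\ne i}f_j^qw_j^q)$. For $r\le n-1$, [1, Lemma 4.2] states that $W$ is an NE if and only if, for every task, some dominating agent has weight $1$ and all non-dominating agents have weight $0$. Thus every optimal partition is an NE. The next result shows that convergence to an NE is no easier than settling.

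**Lemma 3.4** (From converging weights to settling). *Let $r\le n-1$. Any weight trajectory $W(t)$ can be converted online into partitions that settle whenever $W(t)$ converges to an NE.*

*Proof.* Leave each task with its holder while that agent's weight is at least $1/2$. Otherwise, pass it to an agent of largest weight. Let $\overline W$ be the limiting NE, and suppose $\|W(t)-\overline W\|<1/8$ for $t\ge t_0$. An agent receiving a task after $t_0$ has weight above $7/8$, so its weight stays above $5/8$ and it keeps the task. The holder is therefore eventually constant. Its limit weight is at least $1/2$, so it is dominating. ∎

**Example 3.5** (d-PBRAG under a tie). The dynamics of [1, Theorem 6.4] runs in periods. In the last step of period $k$, agent $i$ adds $\beta_i(k)\big(z_i-\frac12(M+S)\big)$ to its weight and projects onto $[0,1]$. Here $M$ and $S$ are the two largest distinct estimates at the start of the period, and $\beta_i(k)\to\infty$.

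Take one task and $f=(1,1,0)$. Throughout period $k$, let

$$z=\big(1+(-1)^k\epsilon_k,\ 1-(-1)^k\epsilon_k,\ 0\big),\qquad \epsilon_k:=\min\{1/2,\,1/\beta_1(k)\}.$$

For large $k$, the last increment of agent $1$ is $(-1)^k$. Its weight at the ends of the periods therefore alternates between $1$ and $0$.

**Problem 3.6.** In this setup, find

1. the pairs $0\le b\le a\le1$ that are *achievable*, meaning that one algorithm settles with probability at least $a$ on every tie-free instance and at least $b$ on every instance;
2. a distributed algorithm that achieves these pairs;
3. the effect of known convergence rates and of capacity constraints.

## 4. On the Limits Imposed by Ties

We begin with a family of instances in which changes of reward can be concealed for arbitrarily long. Let $\Omega$ be the set of sequences $\omega=(v_s)_{s\ge1}$ of nonnegative $n\times m$ matrices with $\sum_s\|v_s\|<\infty$. Put $f_\omega:=\sum_sv_s$. We treat two observation models together.

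- **Deterministic model.** The algorithm observes $z_\omega(t):=\sum_{s\le t}v_s$.
- **Sampling model.** The algorithm observes $Y_i^q(t):=\sum_s2^s(v_s)_i^qB_{s,t,i,q}$, where the $B_{s,t,i,q}$ are independent Bernoulli variables with mean $2^{-s}$. The matrices $Y(t)$ are i.i.d., with independent entries and mean $f_\omega$.

The metric

$$D(\omega,\omega'):=\sum_s\|v_s-v'_s\|+\sum_{s:\,v_s\ne v'_s}2^{-s}$$

is complete, because a Cauchy sequence converges in $\ell^1$ and each of its coordinates is eventually constant. Also, $\|f_\omega-f_{\omega'}\|\le D(\omega,\omega')$.

Call $F\subseteq\mathcal X$ a *face* if $F=\mathcal O(g)$ for some $g\ge0$. For a face $F$, define

$$\Omega_F:=\{\omega:\mathcal O(f_\omega)=F\},\qquad K_F:=\{\omega:\mathcal O(f_\omega)\supseteq F\}.$$

The set $K_F$ is closed, and $\Omega_F$ is nonempty and open in $K_F$. Hence $\Omega_F$ is a Baire space.

Fix an algorithm and either observation model. Let

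$$\mu_\omega(x):=\Pr\nolimits_\omega\big(x(t)=x\text{ for all large }t\big).$$

Then $\mu_\omega$ has total mass at most $1$, and the probability of settling is $\mu_\omega(\mathcal O(f_\omega))$. The next lemma says that, on a generic instance, breaking a tie very slightly cannot release the mass committed to partitions that cease to be optimal. It holds for any nonempty set $\mathcal X$ of partitions.

**Lemma 4.1** (Committed mass persists). *For each face $F$, there is a dense $G_\delta$ set $L_F\subseteq\Omega_F$ with the following property. For every $\omega\in L_F$, face $G\subseteq F$ and $\eta>0$, the inequality*

$$\mu_{\omega'}(x)\ge\mu_\omega(x)-\eta\qquad\forall x\in\mathcal X$$

*holds for all $\omega'$ in some nonempty open subset of $\Omega_G$.*

*Proof.* Let $\mu^t_\omega(x):=\Pr_\omega(x(t')=x\ \ \forall t'\ge t)$, so that $\mu^t_\omega\uparrow\mu_\omega$. Suppose that $\omega^k$ agrees with $\omega$ in its first $s_k$ terms, where $s_k\to\infty$. We claim that

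$$\limsup_{k\to\infty}\mu^t_{\omega^k}(x)\le\mu^t_\omega(x).\tag{1}$$

Fix $t_1\ge t$. In the deterministic model, the observations up to $t_1$ coincide for large $k$. In the sampling model, using the same Bernoulli variables makes them coincide except with probability at most $nm(t_1+1)2^{-s_k}$. So the left side of (1) is at most $\Pr_\omega(x(t')=x\text{ for }t\le t'\le t_1)$. Letting $t_1\to\infty$ proves the claim.

Convergence in $D$ implies the hypothesis of (1), so each map $\omega\mapsto\mu^t_\omega(x)$ is upper semicontinuous. Let $L_F$ be a dense $G_\delta$ set of common continuity points of the restrictions of these countably many maps to $\Omega_F$. Given $\omega\in L_F$ and $\eta>0$, choose first $t$ and then $\delta>0$ such that

$$\mu^t_{\tilde\omega}\ge\mu_\omega-\eta\quad\text{whenever }\tilde\omega\in\Omega_F\text{ and }D(\omega,\tilde\omega)<4\delta.\tag{2}$$

Now take *any* $\omega'\in\Omega$ with $D(\omega,\omega')<\delta$. The matrix $u:=f_\omega-f_{\omega'}+\delta\mathbf 1$ satisfies $u\ge0$ and $\|u\|\le2\delta$. Obtain $\omega^k$ by adding $u$ to the $k$th term of $\omega'$. Then $f_{\omega^k}=f_\omega+\delta\mathbf 1$. This shift raises the value of every partition by $m\delta$, so $\omega^k\in\Omega_F$. Moreover, $D(\omega,\omega^k)<3\delta+2^{-k}$, so (2) applies for large $k$. Since $\omega^k$ agrees with $\omega'$ in its first $k-1$ terms, (1) gives

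$$\mu_{\omega'}\ge\mu^t_{\omega'}\ge\limsup_k\mu^t_{\omega^k}\ge\mu_\omega-\eta.$$

It remains to check that the $\delta$-ball around $\omega$ meets $\Omega_G$. Write $G=\mathcal O(g)$ with $g\ge0$. Since $G\subseteq\mathcal O(f_\omega)$, we have $\mathcal O(f_\omega+\epsilon g)=G$ for every $\epsilon>0$. Adding $\epsilon g$ to a late term of $\omega$, with $\epsilon$ small, gives the required point. ∎

**Theorem 4.2** (Upper bound on settling). *In either observation model, every achievable pair satisfies $a+m(H_r-1)b\le1$.*

*Proof.* Given nonempty sets $S_q\subseteq\mathcal A$, the partitions that give each task $q$ to an agent of $S_q$ form a face. To see this, take $g$ to be the indicator matrix of the allowed pairs. For any rewards with this optimal face, $S_q$ is the set of dominating agents for $q$.

Fix $\eta>0$. Let $F_0$ be the face with all $S_q=\{1,\dots,r\}$, and choose $\omega_0\in L_{F_0}$. Suppose that $F_j$ and $\omega_j\in L_{F_j}$ have been chosen, and that some task $q$ has $l:=|S_q|\ge2$. Split $F_j$ into $l$ parts according to the holder of $q$. Since $\mu_{\omega_j}(F_j)\ge b$, one part has mass at least $b/l$. Remove the corresponding agent from $S_q$, and call the new face $F_{j+1}$. By Lemma 4.1 and density, there is $\omega_{j+1}\in L_{F_{j+1}}$ with $\mu_{\omega_{j+1}}\ge\mu_{\omega_j}-\eta$.

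After $N=m(r-1)$ steps, $F_N$ is a singleton. The sets $F_N$ and $F_j\setminus F_{j+1}$, $j<N$, are disjoint, so

$$1\ge\mu_{\omega_N}(\mathcal X)\ge\mu_{\omega_N}(F_N)+\sum_{j<N}\mu_{\omega_j}(F_j\setminus F_{j+1})-N|\mathcal X|\eta.\tag{3}$$

The instance $\omega_N$ is tie-free, so $\mu_{\omega_N}(F_N)\ge a$. Each task contributes at least $b(\frac1r+\dots+\frac12)$ to the sum. Let $\eta\to0$. ∎

**Remark 4.3** (On algorithms that are certain without ties). Suppose $a=1$, and let $\omega\in L_F$ with $|F|\ge2$. Given any $x$, apply Lemma 4.1 with $G=\{y\}$ for some $y\in F\setminus\{x\}$. Since $\mu_{\omega'}(x)=0$ on $\Omega_G$, it follows that $\mu_\omega(x)=0$. Thus, on a generic tied instance, such an algorithm almost surely reassigns tasks forever.

## 5. Distributed Randomized Task Allocation

Here, we match the bound of Theorem 4.2. Each agent remembers when it last had the best estimate for each task. A random cutoff, common to all tasks, excludes agents whose lead is too old. Fixed random priorities decide among the rest.

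Put $\lambda:=m(H_r-1)$ and fix $0\le b\le1/(1+\lambda)$. For each task $q$, agent $i$ draws an *offset* $\zeta_i^q$ and a *priority* $\xi_i^q$, all independent and uniform on $(0,1)$. It initializes a *stamp* $\tau_i^q:=\zeta_i^q$. Independently, the group draws one *mode*

$$\chi=\begin{cases}\mathsf{low}&\text{with probability }b,\\ (p,l)&\text{with probability }b/l,\text{ for each }p\in\mathcal Q\text{ and }2\le l\le r,\\ \mathsf{high}&\text{with probability }1-(1+\lambda)b.\end{cases}$$

To agree on $\chi$, each agent draws a candidate with this law and an independent uniform ticket. One initial run of max-consensus spreads the candidate with the largest ticket.

Period $k\ge1$ starts at time $kT$, where $T:=(r+2)d$. It has three stages, each performed for all tasks in parallel.

1. Run max-consensus on $z_i^q(kT)$. Each agent attaining the maximum is a *leader* for $q$ and sets $\tau_i^q:=k+\zeta_i^q$.
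2. Find the $r$ largest stamps $\theta_1^q>\dots>\theta_r^q$ by $r$ runs of max-consensus, each among the stamps not yet found. Set the cutoff $c$ to $-\infty$ in mode $\mathsf{low}$, to $\theta_l^p$ in mode $(p,l)$, and to $+\infty$ in mode $\mathsf{high}$.
3. Declare $i$ *eligible* for $q$ if $\tau_i^q=\theta_1^q$, or if both $\tau_i^q\ge\theta_r^q$ and $\tau_i^q>c$. One more run finds the eligible agent of highest priority, which holds $q$ throughout the next period.

**Theorem 5.1** (Settling probability of the algorithm). *The algorithm settles with probability at least $b$ on every instance, and at least $1-\lambda b$ on every tie-free instance.*

*Proof.* Condition on the offsets, which are almost surely distinct. The stamps are then distinct and evolve deterministically, without reference to the mode or the priorities.

Let $R^q$ be the set of agents that lead for $q$ infinitely often, and let $j_q:=|R^q|$. Since $z(t)\to f$, these agents are dominating, so $1\le j_q\le r$. The stamps $\tau_i^q$ with $i\in R^q$ tend to infinity, and all other stamps are eventually constant.

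Consequently, $\theta_l^p$ is eventually constant whenever $j_p<l\le r$. List these final values, over all tasks, as

$$c_1<\dots<c_N,\qquad c_s=\theta_{l_s}^{p_s},$$

where possibly $N=0$. Put $c_0:=-\infty$. The cutoff is eventually $c_0$ in mode $\mathsf{low}$, and eventually $c_s$ in mode $(p_s,l_s)$.

Under cutoff $c_s$, the eligible set for $q$ is eventually a constant set $E_s^q$. It consists of $R^q$ and the owners of those $\theta_l^q$, $j_q<l\le r$, that exceed $c_s$. The output is then eventually constant. It is optimal if, for every $q$, the highest priority in $E_s^q$ belongs to an agent of $R^q$. This has probability

$$\pi_s:=\prod_{q\in\mathcal Q}\frac{j_q}{|E_s^q|}.$$

Raising the cutoff from $c_{s-1}$ to $c_s$ changes only the eligible set of task $p_s$, whose size drops from $l_s$ to $l_s-1$. Hence

$$\pi_{s-1}=\Big(1-\frac1{l_s}\Big)\pi_s.$$

Moreover, $E_N^q=R^q$ for all $q$, so $\pi_N=1$. These modes therefore contribute a settling probability of at least

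$$b\pi_0+\sum_{s=1}^N\frac b{l_s}\pi_s=b\pi_0+b\sum_{s=1}^N(\pi_s-\pi_{s-1})=b.$$

On a tie-free instance, mode $\mathsf{high}$ also settles, since it follows the leaders. This adds $1-(1+\lambda)b$. ∎

**Corollary 5.2** (Exact probability of settling). *A pair $0\le b\le a\le1$ is achievable if and only if*

$$a+m(H_r-1)\,b\le1.$$

*In particular, the largest settling probability that can be guaranteed on all instances is*

$$\frac1{1+m(H_r-1)}.$$

*The same statements hold if the agents observe i.i.d. integrable rewards with mean $f$. For $r\le n-1$, they also hold with convergence to an NE of the weight game in place of settling.*

*Proof.* Necessity is Theorem 4.2. Conversely, $b\le a\le1-\lambda b$ implies $b\le1/(1+\lambda)$, so Theorem 5.1 applies. For i.i.d. rewards, run the algorithm on the sample means, which converge almost surely and are independent of its seed. The last claim follows from Lemma 3.4 and the fact that optimal partitions are NE. ∎

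**Remark 5.3** (On the implementation). As in d-PBRAG, messages contain $O(m)$ numbers and no identities. Each agent also stores only $O(m)$ numbers, since stage 2 needs to retain only $\theta_1^q$, the latest $\theta_l^q$, and $c$.

**Remark 5.4** (On coupling the tasks). Suppose that each task is allocated from its own estimates, with its own independent randomness. The settling probabilities then multiply, so the case $m=1$ bounds the guarantee by $H_r^{-m}$. The common cutoff avoids this exponential loss because it places the ties of all tasks along a single chain.

## 6. Convergence Rates and Capacity Constraints

### A. Prior knowledge of the rate

We next identify which strengthenings of Assumption 3.1 by rate bounds make ties harmless. A *rate* is a positive nonincreasing sequence tending to $0$. An instance *obeys* a family $\mathcal R$ of rates if $\|z(t)-f\|=O(\rho(t))$ for some $\rho\in\mathcal R$. The family is *bounded* if there is one rate $\rho^*$ such that $\rho=O(\rho^*)$ for every $\rho\in\mathcal R$. The implied constants need not be known or uniform.

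**Theorem 6.1** (Rate information is decisive or useless). *Restrict attention to the instances that obey $\mathcal R$.*

1. *If $\mathcal R$ is bounded, a deterministic algorithm settles on all of them.*
2. *Otherwise, a pair $0\le b\le a\le1$ is achievable if and only if $a+m(H_r-1)b\le1$.*

*Proof.* Part 1 is the tolerance argument of [3], [4]. Set $w_i^q=1$ if $z_i^q(t)\ge\max_jz_j^q(t)-\sqrt{\rho^*(t)}$, and $w_i^q=0$ otherwise. The tolerance tends to zero, but eventually exceeds twice the estimation error. So the agents of weight $1$ are eventually exactly the dominating ones. Give each task to the one with least index.

For part 2, sufficiency is Theorem 5.1. The proof of Theorem 4.2 only selects points of the sets $L_F$ within nonempty open sets $V\subseteq\Omega_F$. It therefore suffices to find $\omega\in V\cap L_F$ such that $(f_\omega,z_\omega)$ obeys $\mathcal R$. We use an interval construction in the spirit of [12].

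Write $L_F=\bigcap_kU_k$, where the $U_k$ are decreasing, open and dense in $\Omega_F$. Finitely supported sequences are dense in $\Omega_F$, since a tail can be collapsed into a single term without changing the sum. For each finite set $\sigma$ of positive integers, we can therefore choose a closed ball $B_\sigma$ of $K_F$, with positive radius and finitely supported center $\omega_\sigma$, as follows. Take $B_\varnothing\subseteq V$. For $\sigma\subseteq\{1,\dots,k-1\}$, take recursively

$$B_{\sigma\cup\{k\}}\subseteq B_\sigma\cap U_k,\qquad D(\omega_\sigma,\omega_{\sigma\cup\{k\}})\le2^{-k}.$$

Choose $t_1<t_2<\cdots$ such that the finitely many centers $\omega_\sigma$ with $\sigma\subseteq\{1,\dots,k\}$ vanish beyond position $t_k$. Define a rate by $\rho^*(t):=2^{-k}$ for $t_k\le t<t_{k+1}$, and $\rho^*(t):=1$ for $t<t_1$. Since $\mathcal R$ is not bounded, some $\rho\in\mathcal R$ exceeds $\rho^*$ infinitely often. By monotonicity, there are $k_1<k_2<\cdots$ with $\rho(t_{k_j})\ge2^{-k_j}$.

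Let $\sigma_j:=\{k_1,\dots,k_j\}$. The centers $\omega_{\sigma_j}$ form a Cauchy sequence. Its limit $\omega$ lies in every $B_{\sigma_j}$, and hence in $V\cap L_F$. For $t_{k_j}\le t<t_{k_{j+1}}$, the sequence $\omega_{\sigma_j}$ vanishes beyond position $t$, so

$$\|z_\omega(t)-f_\omega\|\le D(\omega,\omega_{\sigma_j})\le2\cdot2^{-k_{j+1}}\le2\rho(t_{k_{j+1}})\le2\rho(t).$$

Thus the instance obeys $\mathcal R$. ∎

**Remark 6.2** (On the two sides of the dichotomy). Suppose that i.i.d. rewards have a finite moment of some unknown order above $1$. By the Marcinkiewicz–Zygmund strong law, the sample means almost surely have error $O(t^{-\epsilon})$ for some $\epsilon>0$. Part 1, with $\rho^*(t)=1/\ln(t+2)$, then gives settling with probability one. With only a first moment, Corollary 5.2 applies instead.

On the other side, the rates satisfying $\rho(t)\le2^{-t}$ infinitely often form an unbounded family, since they may have arbitrarily long constant stretches. This information does not improve the guarantee at all.

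### B. Agents with limited capacity

Limits on the number of tasks per agent are listed as future work in [1]. Let $\mathcal X$ now consist of the partitions that give each agent at most $\kappa$ tasks, where $\kappa$ is an integer and $m\le n\kappa$. Allow arbitrary ties, and let $p^*$ be the supremum of the settling probabilities that can be guaranteed on all instances.

**Theorem 6.3** (Settling under capacity constraints). *For every such $\kappa$,*

$$1+m\ln n-2m\le\frac1{p^*}\le1+m\ln n.$$

*In particular, $p^*\sim1/(n\ln n)$ for the matching problem $m=n$, $\kappa=1$.*

*Proof.* For the right inequality, regard the elements of $\mathcal X$ as agents competing for one task, with estimates $J_{z(t)}(x)$. A centralized simulation of the algorithm of Section 5 settles with probability at least $1/H_{|\mathcal X|}$. Further, $H_{|\mathcal X|}\le1+\ln|\mathcal X|\le1+m\ln n$.

For the left inequality, suppose that an algorithm guarantees $b>0$. The admissible partitions that use only a given set of allowed pairs $(i,q)$ form a face whenever there is at least one. Repeat the proof of Theorem 4.2, starting with all pairs allowed and treating the tasks in order.

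Once tasks $1,\dots,q-1$ have fixed holders, the number $n_q$ of agents with spare capacity satisfies

$$n_q\ge n-\frac{q-1}{\kappa}\ge\frac{n(m-q+1)}m.$$

These are exactly the agents that hold $q$ in some member of the current face, because later tasks are unrestricted and $m\le n\kappa$. Remove them one at a time, always taking the part of largest mass, until one remains. This contributes at least $b(H_{n_q}-1)\ge b(\ln n_q-1)$ to the sum in (3). There are at most $nm$ steps in total, so letting $\eta\to0$ yields

$$\frac1b\ge1+\sum_{q=1}^m\Big(\ln\frac{n(m-q+1)}m-1\Big)\ge1+m\ln n-2m.$$

The last step uses $m!\ge(m/e)^m$. ∎

## 7. Numerical Examples

The following values are computed from Corollary 5.2.

For one task and $r=2$, the optimal guarantee is $2/3$. With probability $1/3$, the algorithm follows the leader. With probability $2/3$, it chooses by priority between the two agents with the latest stamps. If both lead infinitely often, the second mode always settles. Otherwise, the first mode always settles and the second does so at least half of the time.

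The simulations of [1] include $n=4$ and $m=8$, for which the assumptions of that paper give $r=3$. The optimal guarantee is then $3/23\approx0.130$. Treating the tasks independently guarantees at most $(6/11)^8\approx0.008$.

## 8. Conclusion and Future Work

We determined the best probability with which agents can settle on an optimal partition, or converge to an NE of the weight game, when rewards are known only as limits and may tie. A distributed algorithm attains the centralized optimum. A common bound on the possible convergence rates restores certainty, and no unbounded family of rates helps.

Under capacity constraints, our bounds on $1/p^*$ differ by $2m$, and the algorithm used there is centralized and enumerates partitions. The exact value in that setting, and an efficient distributed algorithm attaining it, remain open.
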